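# Optimal generalization error bounds for iterative learning algorithms with bounded updates and random initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies iterative learning algorithms with bounded updates on non-convex losses. For updates of total length $B$, Fu and Zheng (2023) bound the generalization error by $R\sqrt{B^2/(n\sigma^2)}+\Delta_\sigma$, where $\Delta_\sigma$ is the cost of adding surrogate noise of variance $\sigma^2$ to the output. We show that under the same assumptions $B^2/\sigma^2$ can be replaced by its minimum with

$$\frac{B^2}{\sigma_0^2+\sigma^2}+K\log\Big(1+\frac{B^2}{K\sigma^2}\Big).$$

Here $\sigma_0^2$ is the variance of the Gaussian part of the initialization, and $K$ measures how sensitive the accumulated update is to the initialization. For every $K\ge1$ the new bound is optimal up to a universal constant. When $B$, $K$ and $1/\sigma_0$ are bounded, it gives the rate $\sqrt{\log n/n}$ in overparameterized settings where the earlier rates are $n^{-1/3}$ or do not vanish. We bound $K$ independently of the dimension for clipped SGD, momentum and Adam, and we also prove a high probability bound for a single training run.

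## 1 Introduction

A learning algorithm sees a training set $S_n$ of $n$ samples and returns weights $W$. Its generalization error is the gap between the empirical and population risks of $W$. Russo and Zou (2016) and Xu and Raginsky (2017) control this gap by the mutual information $I(W;S_n)$. For algorithms that inject no noise, this information can be infinite. The usual remedy is to analyze a noisy surrogate and pay for the difference between the two outputs (Neu et al., 2021).

Fu and Zheng (2023) apply this remedy to every algorithm whose updates $\eta_tu_t$ satisfy $\|u_t\|\le L$. Put $B=L\sum_t\eta_t$. For an $R$-sub-Gaussian loss, their main result (Theorem 4.10) is

$$|\mathrm{gen}(W_T)|\le\sqrt{\frac{R^2B^2}{n\sigma^2}}+\Delta_\sigma. \tag{1}$$

We have replaced their estimate of the update variance by the slightly smaller $B^2$. The factor $\sigma^{-2}$ forces the surrogate noise to be fairly large, so (1) is useful only for flat losses. If $\Delta_\sigma=\Theta(\sigma^2)$, the rate is $n^{-1/3}$. If $\Delta_\sigma=\Theta(d\sigma^2)$ and the dimension $d$ is proportional to $n$, the bound does not vanish.

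The proof of (1) conditions on the initial weights, and so discards noise that is already present in the output. We determine how much of this noise can be used. The difficulty is that the algorithm sees its initialization, so even a very short update can cancel the fine digits of the initial weights and write data in their place. We show that the amount that can be written in this way is governed by the sensitivity of the update to the initialization.

Our contributions are as follows.

- We bound the generalization error of an arbitrary algorithm by an integral of its sensitivity over all scales (Theorem 4.3). The updates need not be continuous or invertible.
- For bounded updates we obtain a bound that is never worse than (1). When $K$ is finite, its information term grows like $\log(1/\sigma)$ instead of $\sigma^{-2}$ (Theorem 4.6).
- We prove a matching lower bound on the generalization error itself (Theorem 4.7).
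- We estimate the sensitivity of common optimizers. The resulting bounds hold in expectation and for a single run, and depend only logarithmically on the dimension and on the Lipschitz constant of the evaluated loss (Section 5).

## 2 Related works

Earlier work falls into two groups, according to where the randomness comes from.

The first group adds noise. Pensia et al. (2018) treat algorithms with injected noise. Neu et al. (2021) and Wang and Mao (2022) add virtual noise to SGD, and Peng et al. (2025) let the virtual trajectory depend on the data. The dimension-free information terms in these works scale as the inverse of the noise variance. Lugosi and Neu (2022) reach the rate $n^{-1/2}$ for infinitely smooth losses, with dimension-dependent constants. Zhang et al. (2024) and Lemire Paquin et al. (2026) obtain PAC-Bayes complexity terms of order $n^{-1/2}$ that are polynomial in the curvature of the evaluated loss.

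The second group uses the initialization. We take this idea from Clerico et al. (2025), the closest work to ours. They follow the density of the weights through invertible training steps. For invertible perturbations of a Gaussian, change of variables formulas involving Hilbert–Schmidt norms go back to Ramer (1974); see Lu (2026, Lemma A.1) for a recent entropy estimate of this kind. Our analysis combines the two sources of noise, which lets it cover algorithms whose output has no density.

Our upper bounds use a drift construction of Eldan, Mikulincer and Zhai (2020, Section 2.2), developed for the entropic central limit theorem and building on Lehec (2013). One component of our lower bound is quantization index modulation (Chen and Wornell, 2001), a form of dirty paper coding (Costa, 1983).

## 3 Preliminary

Let $S_n=(z_1,\dots,z_n)\sim\mu^{\otimes n}$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a measurable loss. It need not be the loss used for training. Define

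$$F_\mu(w)=\mathbb E_{z\sim\mu}f(w,z),\qquad F_{S_n}(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad \mathrm{gen}(W)=\mathbb E\big[F_{S_n}(W)-F_\mu(W)\big].$$

We assume that the generalization errors below are well defined. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

The algorithm iterates $W_t=W_{t-1}+\eta_tu_t$ for $t\le T$, with fixed learning rates $\eta_t>0$. Put $\tau=\sum_t\eta_t$, and let $U=W_T-W_0$ be the accumulated update. We write the initialization as

$$W_0=\bar W_0+X,\qquad X\sim\mathcal N(0,\sigma_0^2I).$$

The seed $\omega$ consists of $\bar W_0$ and all other internal randomness, such as mini-batch indices. The variables $X$, $S_n$ and $\omega$ are independent, and $U=U(X,S_n,\omega)$ is a measurable function of them. Every data-independent initialization has this form, because $\sigma_0=0$ is allowed. Standard Gaussian initialization is the case $\bar W_0=0$.

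The variance of the update is

$$V=\mathbb E\big\|U-\mathbb E[U\mid\omega]\big\|^2.$$

The surrogate output is $W_T+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of everything else. Its cost is the same quantity as in Fu and Zheng (2023):

$$\Delta_\sigma=\big|\mathrm{gen}(W_T)-\mathrm{gen}(W_T+\epsilon)\big|.$$

## 4 Generalization bound

We first prove a bound for arbitrary algorithms. We then specialize it to bounded updates and show that the result is optimal.

### 4.1 Generalization bounds with sensitivity of update

**Assumption 4.1.** For every $w\in\mathbb R^d$, the loss is $R$-sub-Gaussian: $\mathbb E_{z\sim\mu}\,e^{\lambda(f(w,z)-F_\mu(w))}\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$.

To measure sensitivity, we run the algorithm twice with the same data and seed, starting from two correlated initializations.

**Definition 4.2 (Sensitivity).** For $0\le r\le\sigma_0^2$, let $X_r\sim\mathcal N(0,(\sigma_0^2-r)I)$ and $G,G'\sim\mathcal N(0,I)$ be independent of each other and of $(S_n,\omega)$. Define

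$$\psi(r)=\tfrac12\,\mathbb E\big\|U(X_r+\sqrt r\,G,S_n,\omega)-U(X_r+\sqrt r\,G',S_n,\omega)\big\|^2,\qquad K=\sup_{0<r\le\sigma_0^2}\frac{\psi(r)}r\in[0,\infty].$$

If $\sigma_0=0$, we set $K=0$.

Equivalently, $\psi(r)$ is the expected conditional variance of $U$ given $(X_r,S_n,\omega)$. Conditioning reduces expected variance, so $\psi(r)\le V$.

If $U$ is locally Lipschitz in $X$, write $DU$ for its Jacobian in $X$. The Gaussian Poincaré inequality $\mathrm{Var}\,g(G)\le\mathbb E\|\nabla g(G)\|^2$, applied to each coordinate of $U$, gives

$$K\le\mathbb E\|DU\|_F^2. \tag{2}$$

**Theorem 4.3.** Under Assumption 4.1, if $\mathbb E\|U\|^2<\infty$, then for every $\sigma>0$,

$$|\mathrm{gen}(W_T)|\le\sqrt{\frac{R^2}{n}\left(\frac{V}{\sigma_0^2+\sigma^2}+\int_0^{\sigma_0^2}\frac{\psi(r)}{(\sigma^2+r)^2}\,dr\right)}+\Delta_\sigma.$$

**Remark 4.4.** Replacing $\psi(r)$ by its upper bound $V$ turns the expression in parentheses into exactly $V/\sigma^2$. The case $\sigma_0=0$ implies Theorem 4.7 of Fu and Zheng (2023), since $V$ is then at most their update variance.

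**Proof sketch.** The full proof is in Appendix A.

1. Reveal $X$ in small Gaussian increments, and reveal $\epsilon$ last. The conditional expectations of $U$ form a martingale.
2. Spread each increment of this martingale over all the noise that has not yet been revealed. An increment that appears when variance $r$ of $X$ remains is then hidden by noise of variance $\sigma^2+r$.
3. The increments are orthogonal, so their information costs add. Summation by parts gives the integral.

**Technique novelty.** Fu and Zheng decompose the variance of the update over iterations and charge every part at the price $\sigma^{-2}$. We decompose it over the scales of the initialization, using the drift of Eldan et al. (2020) in Step 2. Only the part that depends on the initialization at scale $\sigma$ or finer pays the full price.

### 4.2 Generalization bounds for bounded updates

**Definition 4.5 (Bounded updates).** An algorithm has bounded updates if $\|u_t\|\le L$ almost surely for all $t\le T$. We then write $B=L\tau$.

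**Theorem 4.6 (Main theorem).** Under Assumption 4.1, every algorithm with bounded updates satisfies, for every $\sigma>0$,

$$|\mathrm{gen}(W_T)|\le\sqrt{\frac{R^2}{n}\min\left\{\frac{B^2}{\sigma^2},\ \ \frac{B^2}{\sigma_0^2+\sigma^2}+K\log\Big(1+\frac{B^2}{K\sigma^2}\Big)\right\}}+\Delta_\sigma.$$

The logarithmic term is defined by continuity at $K=0$ and $K=\infty$. It increases with $K$, so any upper bound on $K$ may be substituted.

*Proof.* Since $\|U\|\le B$, we have $V\le B^2$ and $\psi(r)\le\min\{Kr,B^2\}$. Remark 4.4 gives the first entry of the minimum. For $\lambda>0$, Tonelli's theorem gives

$$\int_0^\infty\frac{\min\{r,\lambda\}}{(\sigma^2+r)^2}\,dr=\int_0^\lambda\frac{dt}{\sigma^2+t}=\log\Big(1+\frac\lambda{\sigma^2}\Big). \tag{3}$$

Theorem 4.3 and (3) with $\lambda=B^2/K$ give the second entry for $0<K<\infty$. The two endpoint cases are immediate. ∎

The constant $K$ acts as an effective dimension. The algorithm can remove the initialization noise from about $K$ directions, and only the surrogate noise protects those. All other directions keep the full variance $\sigma_0^2+\sigma^2$.

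### 4.3 Optimality

The next theorem determines the worst case under any concave sensitivity constraint of the form $\sum_j\min\{r,\lambda_j\}$.

**Theorem 4.7.** There is a universal constant $c>0$ with the following property. Fix $n$, the learning rates, and $R,L,\sigma_0,\sigma>0$. Let $k\ge1$ and $\lambda_1,\dots,\lambda_k>0$ with $\sum_j\lambda_j\le B^2$, and put

$$\Psi=\frac{B^2}{\sigma_0^2+\sigma^2}+\sum_{j=1}^k\log\Big(1+\frac{\lambda_j}{\sigma^2}\Big).$$

Consider the algorithms with bounded updates for which $\psi(r)\le\sum_j\min\{r,\lambda_j\}$ for all $r$.

1. Under Assumption 4.1, all of them satisfy $|\mathrm{gen}(W_T)|\le R\sqrt{\Psi/n}+\Delta_\sigma$.
2. There are a dimension $d$, a distribution $\mu$, a smooth bounded nonnegative loss satisfying Assumption 4.1, and one such algorithm with $W_0\sim\mathcal N(0,\sigma_0^2I)$, for which
$$\Delta_\sigma=0\qquad\text{and}\qquad|\mathrm{gen}(W_T)|\ge cR\sqrt{\Psi/n}.$$

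Part 1 follows from Theorem 4.3 and (3). Part 2 is proved in Appendix B.

Given $K_0\ge1$, take $k=\lfloor K_0\rfloor$ and $\lambda_j=B^2/K_0$. This shows that Theorem 4.6 is optimal up to a universal constant among algorithms with $K\le K_0$, for all values of the other parameters. The examples have $\Delta_\sigma=0$, so enlarging the coefficient of $\Delta_\sigma$ would not help. Letting $K_0\to\infty$ shows that the order of (1) cannot be improved without an additional parameter such as $K$, even for Gaussian initialization.

## 5 Analysis

### 5.1 Sensitivity of common learning algorithms

Let $g_t=\nabla\ell_t(W_{t-1})$, where the training objective $\ell_t$ is a $C^2$ function determined by $(S_n,\omega)$. Its dependence on the data is arbitrary. For example, batches may be selected or reweighted after inspecting the whole training set.

We call an update rule $u_t=\Phi_t(g_1,\dots,g_t)$ *$\kappa$-regular* if there are weights $p_{ti}\ge0$ with $\sum_{i\le t}p_{ti}\le1$ such that, for all gradient sequences $g$ and $g'$,

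$$\|\Phi_t(g)-\Phi_t(g')\|^2\le\kappa^2\sum_{i\le t}p_{ti}\|g_i-g_i'\|^2. \tag{4}$$

**Proposition 5.1.** SGD and SGD with exponentially averaged momentum are $1$-regular. Adam (Kingma and Ba, 2015), written as $u_t=-m_t/(\sqrt{v_t}+\varepsilon)$ with $\varepsilon>0$ and $\beta_1^2<\beta_2<1$, is $\kappa$-regular with

$$\kappa=\frac{2(1-\beta_1)}{\varepsilon\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.$$

RMSprop is the case $\beta_1=0$. Clipping $u_t$ to norm $L$ preserves $\kappa$-regularity and gives bounded updates.

**Proposition 5.2.** Suppose that $\|\nabla^2\ell_t(W_{t-1})\|_F\le H$ almost surely for all $t$.

1. If the rule is $\kappa$-regular and $\|\nabla^2\ell_t(W_{t-1})\|_{\rm op}\le\beta$ almost surely, then $\|DU\|_F\le\kappa H\tau e^{\kappa\beta\tau}$ almost surely.
2. For SGD, if $-\nu I\preceq\nabla^2\ell_t(W_{t-1})\preceq(2/\eta_t)I$ almost surely for some $\nu\ge0$, then $\|DU\|_F\le H\tau e^{\nu\tau}$ almost surely.

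In both cases $U$ is locally Lipschitz in $X$, so (2) gives the same bounds for $\sqrt K$.

The proofs are in Appendix C. The conditions concern only the training objectives, at the weights that are actually visited. A bounded Frobenius norm allows the trace of the Hessian to be as large as $H\sqrt d$.

### 5.2 Dependence on $\Delta_\sigma$

Because $\sigma$ now appears inside a logarithm, we can choose it small enough to make $\Delta_\sigma$ negligible.

**Corollary 5.3.** In the setting of Theorem 4.6, suppose that $\sigma_0>0$ and that $\Delta_\sigma\le A\sigma^\alpha$ for all $\sigma>0$, where $A,\alpha>0$. Then

$$|\mathrm{gen}(W_T)|\le\frac R{\sqrt n}\left(1+\sqrt{\frac{B^2}{\sigma_0^2}+K\log\Big(1+\frac{B^2}{K}\Big(\frac{A\sqrt n}{R}\Big)^{2/\alpha}\Big)}\right).$$

*Proof.* Take $\sigma=(R/(A\sqrt n))^{1/\alpha}$ in Theorem 4.6. ∎

For instance, a $\Lambda$-Lipschitz loss has $\Delta_\sigma\le2\Lambda\sqrt d\,\sigma$. No flatness is required of it. A similar bound holds with high probability for the weights of one training run.

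**Theorem 5.4.** Suppose that Assumption 4.1 holds, $\sigma_0>0$, the updates are bounded, and $f(\cdot,z)$ is $\Lambda$-Lipschitz for every $z$, with $\Lambda>0$. Suppose also that $U$ is locally Lipschitz in $X$ and $\|DU\|_F^2\le\bar K$ almost surely. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$ over $(S_n,X,\omega)$,

$$|F_{S_n}(W_T)-F_\mu(W_T)|\le\frac R{\sqrt n}+R\sqrt{\frac2n\left[\frac{B^2}{\sigma_0^2}+\bar K\log\Big(1+\frac{8dn\Lambda^2\sigma_0^2}{R^2}\Big)+(3+8\bar K)\log\frac8\delta\right]}.$$

The proof is in Appendix D.

### 5.3 Compared with Fu and Zheng (2023)

We use their overparameterized regime, in which $d=\Theta(n)$ and $R,L,\tau=\Theta(1)$, and we take $\sigma_0=\Theta(1)$. Proposition 5.2 gives $K=O(1)$ whenever $H$ and $\kappa$ are bounded.

| Bound on $\Delta_\sigma$ | Rate from (1) | Theorem 4.6 with $K=O(1)$ |
|---|---|---|
| $O(\sigma^2)$, their benign case | $O(n^{-1/3})$ | $O(\sqrt{\log n/n})$ |
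| $O(d\sigma^2)$, their worst case | $O(1)$ | $O(\sqrt{\log n/n})$ |
| $O(\sqrt d\,\sigma)$, Lipschitz loss | $O(1)$ | $O(\sqrt{\log n/n})$ |

For growing $K$, the last column becomes $O(\sqrt{(1+K)\log n/n})$. This improves the first row when $K=o(n^{1/3}/\log n)$, and it vanishes in every row when $K=o(n/\log n)$.

There can also be a gain when $K=\infty$. If $\psi(r)\le Cr^\theta$ with constants $C$ and $0\le\theta<1$, the integral in Theorem 4.3 is at most $C\sigma^{2\theta-2}/(1-\theta)$. The rate in the first row is then $n^{-1/(3-\theta)}$, and $n^{-1/3}$ is the endpoint $\theta=0$.

Fu and Zheng also give a bound without $\Delta_\sigma$ under the differential entropy condition $h(U\mid W_0,S_n)\ge0$. That condition cannot hold in the present regime for large $n$. The Gaussian maximum entropy bound gives $h(U\mid W_0,S_n)\le\frac d2\log(2\pi eB^2/d)$, so the condition forces $d\le2\pi eB^2$.

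### 5.4 Compared with other methods

**Flatness based bounds.** The bounds of Zhang et al. (2024) and Lemire Paquin et al. (2026) require a smooth evaluated loss and are polynomial in its curvature. Corollary 5.3 applies to Hölder continuous losses and is logarithmic in the Hölder constant. In exchange, it uses the sensitivity of the algorithm.

**Density tracking.** The general discrete-time theorem of Clerico et al. (2025) requires each increment to be differentiable and $\frac12$-Lipschitz on a set containing the trajectory. Their momentum bound requires a random initial velocity and contains a term proportional to $d$ for every step. Theorems 4.6 and 5.4 have no step size or invertibility condition, and they cover momentum and Adam started from zero buffers.

**Stability.** Bounds such as those of Hardt et al. (2016) use the fact that one sample has little influence on a typical step, and they scale with the Lipschitz constant of the loss. Our bounds allow a single sample, chosen after seeing the data, to determine every step.

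## 6 Connection to practice

Classifiers are usually trained with a smooth loss and evaluated with a much sharper one. Consider the network

$$N_w(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\phi(\langle w_j,x\rangle),$$

with fixed signs $a_j$, inputs $\|x\|\le1$, labels $y=\pm1$, and a $C^2$ activation with $|\phi'|,|\phi''|\le1$. Train it by SGD on the logistic loss from $W_0\sim\mathcal N(0,I)$, with $\eta_t\le1$ and $\tau\le\sqrt m$. The batches may be any function of $(S_n,\omega)$.

We have $\|\nabla N_w\|\le1$. The matrix $\nabla^2N_w$ is block diagonal, with $m$ blocks of rank at most one and norm at most $m^{-1/2}$. The first two derivatives of the logistic loss are bounded by $1$ and $1/4$, and the second is nonnegative. Hence $L=1$, and Proposition 5.2(2) applies with $H=5/4$ and $\nu=m^{-1/2}$. This gives $B=\tau$ and $K\le12\tau^2$.

Now evaluate the ramp loss $f=\min\{1,\max\{0,1-yN_w(x)/\rho\}\}$ with margin $\rho$. Corollary 5.3 with $R=1/2$, $\alpha=1$ and $A=2\sqrt d/\rho$ gives

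$$|\mathrm{gen}(W_T)|\le\frac1{2\sqrt n}\Big(1+\tau\sqrt{1+12\log(1+2dn/\rho^2)}\Big).$$

A margin bound of the usual order $\tau/(\rho\sqrt n)$ vanishes only when $\rho\gg\tau/\sqrt n$. The bound above vanishes whenever $\tau^2\log(1+2dn/\rho^2)=o(n)$.

## 7 Future work

Proposition 5.2 multiplies worst-case expansion factors along the trajectory, whereas Theorem 4.3 needs only the average distance between two coupled runs. Direct estimates of $\psi$ could therefore be much smaller. They would also allow the theorem to be applied to discontinuous rules such as sign descent.

## 8 Limitation

The improvement over (1) requires a Gaussian component in the initialization and moderate sensitivity. If the training Hessian has $\Theta(d)$ eigenvalues of constant size, $K$ can be of order $d$. Our general estimate of $K$ is exponential in $\kappa\beta\tau$, and for Adam $\kappa$ is proportional to $1/\varepsilon$.

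Theorem 4.7 proves optimality over a class of algorithms, not for each particular optimizer. Where stability or density tracking applies, it can give a smaller bound than ours.

## 9 Conclusion

We have determined, up to a universal constant, the best information term for algorithms with bounded updates and a given sensitivity to their Gaussian initialization. The bound contains (1) as its infinitely sensitive case. For finite sensitivity it is logarithmic in the surrogate noise level, which gives nearly $n^{-1/2}$ rates for overparameterized models without flatness of the evaluated loss.

## Appendix A. Proof of Theorem 4.3

Throughout the appendices, $s^2=\sigma_0^2+\sigma^2$.

**Theorem A.1 (Xu and Raginsky, 2017, Theorem 1).** Under Assumption 4.1, every output $W$ satisfies $|\mathrm{gen}(W)|\le\sqrt{2R^2I(W;S_n)/n}$.

The next lemma applies the construction of Eldan et al. (2020, Section 2.2) to the Doob martingale of the update. We give a complete proof in discrete time.

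**Lemma A.2.** Let $u:\mathbb R^d\to\mathbb R^d$ be measurable with $\mathbb E\|u(X)\|^2<\infty$. Let $\psi_u$ be defined as in Definition 4.2, with $u$ in place of $U$. Then

$$2\,\mathrm{KL}\big(\mathbb P_{X+u(X)+\epsilon}\,\|\,\mathcal N(0,s^2I)\big)\le\frac{\mathbb E\|u(X)\|^2}{s^2}+\int_0^{\sigma_0^2}\frac{\psi_u(r)}{(\sigma^2+r)^2}\,dr.$$

*Proof.* If $\sigma_0=0$, this is the formula for the divergence between two Gaussians with equal covariance. Assume $\sigma_0>0$ and fix $N\ge1$.

For $0\le j\le N$ put $r_j=\sigma_0^2(1-j/N)$ and $a_j=\sigma^2+r_j$, and put $a_{N+1}=0$. For $1\le j\le N+1$ let $\delta_j=a_{j-1}-a_j$, and take independent $\xi_j\sim\mathcal N(0,\delta_jI)$. We realize $X=\xi_1+\dots+\xi_N$ and $\epsilon=\xi_{N+1}$.

For $0\le j\le N$ let $M_j=\mathbb E[u(X)\mid\xi_1,\dots,\xi_j]$. Put $D_0=M_0$ and $D_j=M_j-M_{j-1}$ for $j\ge1$. The $D_j$ are orthogonal in $L^2$ and sum to $u(X)$. The variable $M_j$ is a function of $\xi_1+\dots+\xi_j$, which has the law of $X_{r_j}$. Therefore

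$$\sum_{i>j}\mathbb E\|D_i\|^2=\mathbb E\|u(X)-M_j\|^2=\psi_u(r_j). \tag{5}$$

Define

$$v_j=\sum_{i=0}^j\frac{D_i}{a_i}\quad(0\le j\le N),\qquad Y_j=\xi_j+\delta_jv_{j-1}\quad(1\le j\le N+1).$$

Since $\sum_{j>i}\delta_j=a_i$, we have

$$\sum_{j=1}^{N+1}Y_j=X+\epsilon+\sum_{i=0}^ND_i=X+u(X)+\epsilon.$$

The vector $v_{j-1}$ is a function of $\xi_1,\dots,\xi_{j-1}$. By induction, $(Y_1,\dots,Y_{j-1})$ and $(\xi_1,\dots,\xi_{j-1})$ determine each other. So, given $Y_1,\dots,Y_{j-1}$, the law of $Y_j$ is $\mathcal N(\delta_jv_{j-1},\delta_jI)$.

We compare the law of $(Y_j)_j$ with the law of $(\xi_j)_j$. Data processing under summation, the chain rule for relative entropy, and orthogonality give

$$2\,\mathrm{KL}\big(\mathbb P_{X+u(X)+\epsilon}\,\|\,\mathcal N(0,s^2I)\big)\le\sum_{j=1}^{N+1}\delta_j\,\mathbb E\|v_{j-1}\|^2=\sum_{i=0}^N\frac{\mathbb E\|D_i\|^2}{a_i}.$$

By summation by parts and (5), the right side equals

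$$\frac{\mathbb E\|u(X)\|^2}{a_0}+\sum_{j=1}^N\psi_u(r_{j-1})\Big(\frac1{a_j}-\frac1{a_{j-1}}\Big)=\frac{\mathbb E\|u(X)\|^2}{s^2}+\sum_{j=1}^N\int_{r_j}^{r_{j-1}}\frac{\psi_u(r_{j-1})}{(\sigma^2+r)^2}\,dr.$$

The function $\psi_u$ is bounded. It is also nondecreasing, because revealing more of $X$ reduces the expected conditional variance. Hence the last sum converges to the claimed integral as $N\to\infty$. ∎

*Proof of Theorem 4.3.* Put $\tilde W=W_T+\epsilon$ and $Q_\omega=\mathcal N(\bar W_0+\mathbb E[U\mid\omega],s^2I)$. The seed is independent of $S_n$, and $Q_\omega$ does not depend on $S_n$. Therefore

$$I(\tilde W;S_n)\le I(\tilde W;S_n\mid\omega)\le\mathbb E\,\mathrm{KL}\big(\mathbb P_{\tilde W\mid S_n,\omega}\,\|\,Q_\omega\big).$$

For fixed $(S_n,\omega)$, translate both laws by the mean of $Q_\omega$, and apply Lemma A.2 to $u=U(\cdot,S_n,\omega)-\mathbb E[U\mid\omega]$. Averaging over $(S_n,\omega)$ gives

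$$2I(\tilde W;S_n)\le\frac V{s^2}+\int_0^{\sigma_0^2}\frac{\psi(r)}{(\sigma^2+r)^2}\,dr.$$

Now apply Theorem A.1 to $\tilde W$ and use $|\mathrm{gen}(W_T)|\le|\mathrm{gen}(\tilde W)|+\Delta_\sigma$. ∎

## Appendix B. Proof of Theorem 4.7(2)

Here $c$ denotes a positive universal constant that may change from line to line.

**Step 1: a map that cancels the initialization.** For $h>0$, let $q_h$ be the $h$-periodic function with $q_h(x)=x$ on $[-h/4,h/4]$ and $q_h(x)=h/2-x$ on $[h/4,3h/4]$. It is $1$-Lipschitz, and $|q_h|\le h/4$. For $x\sim\mathcal N(0,\sigma_0^2)$,

$$\mathbb P\big(x-q_h(x)\in h\mathbb Z\big)\ge\mathbb P\big(\mathrm{dist}(x,h\mathbb Z)\le h/4\big)\ge\tfrac13. \tag{6}$$

Indeed, for each integer $j\ge0$, the interval $[jh+h/4,\,jh+3h/4]$ has at most twice the mass of $[jh,\,jh+h/4]$, since the density decreases on $[0,\infty)$. The negative half-line is symmetric.

**Step 2: one-dimensional blocks.** A block has one weight, initialized at $x\sim\mathcal N(0,\sigma_0^2)$. Its samples are $\zeta_i\sim\mathcal N(0,I_M)$. Its loss is $\langle\zeta,\chi(w)\rangle$, where $\chi:\mathbb R\to\mathbb R^M$ is smooth and $\|\chi\|\le1$. Its update $U$ is a function of $x$ and of $g=n^{-1/2}\sum_i\zeta_i\sim\mathcal N(0,I_M)$.

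The population risk is zero. Hence the generalization errors without and with surrogate noise are $n^{-1/2}$ times

$$\mathbb E\langle g,\chi(x+U)\rangle\qquad\text{and}\qquad\mathbb E\langle g,\chi(x+U+\epsilon)\rangle.$$

Call the smaller of these two expectations the *gain* $\gamma$ of the block. We use three types of block. Each has a budget $\lambda>0$ and satisfies $|U|\le\sqrt\lambda/2$.

*Type I, for $\lambda\le s^2$.* Take $M=1$, $U=\frac12\sqrt\lambda\,\mathrm{sgn}(g)$ and $\chi(w)=\sin(w/s)$. Averaging over centered Gaussian noise of variance at most $s^2$ multiplies $\chi$ by a factor in $[e^{-1/2},1]$. Thus

$$\gamma\ge e^{-1/2}\,\mathbb E|g|\,\sin\frac{\sqrt\lambda}{2s}\ge c\,\frac{\sqrt\lambda}s.$$

The update does not depend on $x$, so its sensitivity is zero.

*Type II, for $\sqrt\lambda\le60\sigma$.* Put $b=\sqrt\lambda/(60\sigma)\le1$. Take $M=1$, $U=b\sigma\cos(x/\sigma)\,\mathrm{sgn}(g)$ and $\chi(w)=\sin(w/\sigma)$. With $y=x/\sigma$,

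$$\mathbb E[g\,\chi(x+U)]=\mathbb E|g|\cdot\mathbb E[\cos y\,\sin(b\cos y)]\ge\mathbb E|g|\cdot\frac{2b}\pi\,\mathbb E\cos^2y\ge\frac b\pi\,\mathbb E|g|.$$

The last step uses $\mathbb E\cos2y\ge0$. The surrogate noise multiplies this expectation by $e^{-1/2}$. Hence $\gamma^2\ge c\lambda/\sigma^2\ge c\log(1+\lambda/\sigma^2)$.

*Type III, for $\sqrt\lambda>60\sigma$.* Put $h=\sqrt\lambda/2$ and $M=\lfloor h/(3\sigma)\rfloor\ge10$. Let $\theta_a=h(a/M-1/2)$ for $1\le a\le M$. With $a^*=\arg\max_ag_a$, take

$$U=-q_h(x)+\theta_{a^*}.$$

Let $\chi_a:\mathbb R\to[0,1]$ be smooth, equal to $1$ within distance $\sigma$ of $\theta_a+h\mathbb Z$, and equal to $0$ at distance $3\sigma/2$ or more. These lattices are at least $3\sigma$ apart, so at most one $\chi_a$ is nonzero at any point.

Put $m_M=\mathbb E\max_ag_a$. By symmetry, the conditional mean of $g_a$ given $a^*$ is $m_M$ for $a=a^*$ and $-m_M/(M-1)$ otherwise. The output depends on $g$ only through $a^*$. By (6) and $\mathbb P(|\epsilon|\le\sigma)\ge2/3$, the conditional mean of $\chi_{a^*}$ at the output is at least $2/9$, with or without noise. Therefore

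$$\gamma\ge m_M\Big(\frac29-\frac1{M-1}\Big)\ge\frac{m_M}9\ge c\sqrt{\log M},$$

by the standard lower bound for the expected maximum of independent Gaussians. Since $M\ge10$ and $M\ge\sqrt\lambda/(12\sigma)$, we have $1+\lambda/\sigma^2\le1+144M^2\le M^5$. So again $\gamma^2\ge c\log(1+\lambda/\sigma^2)$.

In Types II and III, the update is $1$-Lipschitz in $x$ and $U^2\le\lambda$. By the Poincaré inequality, its sensitivity is at most $\min\{r,\lambda\}$.

**Step 3: combining the blocks.** Take one block of Type II or III for each $\lambda_j$. Add $N=\lceil B^2/s^2\rceil$ blocks of Type I, each with budget $B^2/N$. The blocks use separate weights and independent data coordinates. Their gains $\gamma_j$ satisfy

$$\bar\gamma^2:=\sum_j\gamma_j^2\ge c\Psi.$$

Define

$$f_1(w,z)=\sum_j\frac{\gamma_j}{\bar\gamma}\,\langle\zeta^{(j)},\chi^{(j)}(w_j)\rangle.$$

For each $w$, this is a linear form in independent standard Gaussians whose coefficient vector has norm at most one. Its generalization errors without and with noise are both at least $\bar\gamma/\sqrt n$.

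To make the loss bounded, clip each data coordinate to $[-C,C]$ inside $f_1$, leaving the algorithm unchanged. A clipped coordinate is symmetric and no larger in absolute value than the original. It is therefore $1$-sub-Gaussian, and so is $f_1$. By dominated convergence, for large $C$ the generalization errors $E_0$ without noise and $E_1$ with noise are both at least $\bar\gamma/(2\sqrt n)$.

**Step 4: making $\Delta_\sigma$ zero.** Add one more weight $w_*$, with update $-q_h(x)$ for $h=\sqrt{\lambda_1}$. Its output $y$ lies in $h\mathbb Z$ with probability at least $1/3$, while $y+\epsilon$ has a density. A sufficiently narrow smooth periodic bump $\chi_*:\mathbb R\to[0,1]$, equal to $1$ on $h\mathbb Z$, therefore satisfies

$$p_0:=\mathbb E\chi_*(y)\ge\tfrac13,\qquad p_1:=\mathbb E\chi_*(y+\epsilon)\le\tfrac1{12}.$$

Put $E=\min\{E_0,E_1\}$, and let $A$ be the affine function with $A(p_i)=E/E_i$ for $i=0,1$. Both values lie in $(0,1]$, so the slope of $A$ has absolute value at most $4$, and $|A|\le5$ on $[0,1]$. Define

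$$f(w,z)=\frac R5\,A(\chi_*(w_*))\,f_1(w,z).$$

This loss is smooth in $w$, bounded and $R$-sub-Gaussian. The new weight is independent of the data and of the other weights. Hence the generalization errors of $f$ without and with noise are $\frac R5A(p_i)E_i$ for $i=0,1$, and both equal $RE/5$. Adding a constant makes $f$ nonnegative and changes neither error.

**Step 5: the constraints.** Using a fair coin in the seed, the algorithm applies all the updates above with probability $1/2$, and otherwise sets $U=0$. Both generalization errors become $RE/10\ge cR\sqrt{\Psi/n}$. In particular, $\Delta_\sigma=0$.

Sensitivities add over coordinates, so

$$\psi(r)\le\tfrac12\Big(\sum_{j=1}^k\min\{r,\lambda_j\}+\min\{r,\lambda_1\}\Big)\le\sum_{j=1}^k\min\{r,\lambda_j\}.$$

Finally, $\|U\|^2\le\frac14\big(\sum_j\lambda_j+B^2+\lambda_1\big)\le B^2$. Taking $u_t=U/\tau$ for every $t$ realizes $U$ with $\|u_t\|\le L$. ∎

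## Appendix C. Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* For momentum, $u_t=-\sum_ip_{ti}g_i$ with $p_{ti}=(1-\beta_1)\beta_1^{t-i}$. The Cauchy–Schwarz inequality gives (4) with $\kappa=1$. SGD is the case $\beta_1=0$.

For Adam, fix $t$ and one coordinate. Then $m=\sum_iq_{ti}g_i$ and $v=\sum_ip_{ti}g_i^2$, where $q_{ti}=(1-\beta_1)\beta_1^{t-i}$ and $p_{ti}=(1-\beta_2)\beta_2^{t-i}$. Summing a geometric series gives

$$\sum_i\frac{q_{ti}^2}{p_{ti}}\le C_0^2:=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}.$$

For a second gradient sequence $g'$, put $D^2=\sum_ip_{ti}(g_i-g_i')^2$. The Cauchy–Schwarz inequality gives $|m'|\le C_0\sqrt{v'}$ and $|m-m'|\le C_0D$. The triangle inequality gives $|\sqrt v-\sqrt{v'}|\le D$. Therefore

$$\left|\frac m{\sqrt v+\varepsilon}-\frac{m'}{\sqrt{v'}+\varepsilon}\right|\le\frac{|m-m'|}{\varepsilon}+\frac{|m'|}{\sqrt{v'}+\varepsilon}\cdot\frac{|\sqrt v-\sqrt{v'}|}{\varepsilon}\le\frac{2C_0D}\varepsilon.$$

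Squaring and summing over coordinates gives (4). Clipping is the projection onto a ball, which is $1$-Lipschitz, so it preserves (4). ∎

*Proof of Proposition 5.2.* Fix $(S_n,\omega)$. By induction, all $g_t$, $u_t$ and $W_t$ are locally Lipschitz in $X$. By Rademacher's theorem, they are simultaneously differentiable at almost every $X$. Put $J_t=D(W_t-W_0)$, so that $J_0=0$ and $J_T=DU$. The chain rule gives

$$Dg_t=\nabla^2\ell_t(W_{t-1})\,(I+J_{t-1}).$$

For part 1, this gives $\|Dg_t\|_F\le H+\beta\|J_{t-1}\|_F$. Taking directional derivatives in (4) and summing over an orthonormal basis gives

$$\|Du_t\|_F^2\le\kappa^2\sum_{i\le t}p_{ti}\|Dg_i\|_F^2.$$

Hence $y_t=\max_{i\le t}\|J_i\|_F$ satisfies $y_t\le(1+\kappa\beta\eta_t)y_{t-1}+\kappa H\eta_t$. Iterating gives $y_T\le\kappa H\tau e^{\kappa\beta\tau}$.

For part 2, we have $J_t=(I-\eta_t\nabla^2\ell_t)J_{t-1}-\eta_t\nabla^2\ell_t$ and $\|I-\eta_t\nabla^2\ell_t\|_{\rm op}\le1+\nu\eta_t$. Thus $\|J_t\|_F\le(1+\nu\eta_t)\|J_{t-1}\|_F+H\eta_t$, and iterating gives the claim. ∎

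## Appendix D. Proof of Theorem 5.4

We run the construction of Lemma A.2 in continuous time and control the tail of its log-likelihood ratio. Set

$$\sigma=\frac R{\Lambda\sqrt{8dn}},\qquad\Psi_*=\frac{B^2}{s^2}+\bar K\log\frac{s^2}{\sigma^2},\qquad C_*=2+8\bar K.$$

In Steps 1 and 2 we condition on $(S_n,\omega)$ and write $u=U(\cdot,S_n,\omega)$.

**Step 1: the drift.** Let $(b_t)_{0\le t\le s^2}$ be a standard Brownian motion with filtration $(\mathcal F_t)$. We realize $X=b_{\sigma_0^2}$ and $\epsilon=b_{s^2}-X$. The map $u$ is Lipschitz, so the Clark–Ocone formula gives

$$u(X)=M_0+\int_0^{s^2}\Gamma_t\,db_t.$$

Here $M_0=\mathbb Eu(X)$, while $\Gamma_t=\mathbb E[Du(X)\mid\mathcal F_t]$ for $t<\sigma_0^2$ and $\Gamma_t=0$ afterwards. In particular, $\|M_0\|\le B$ and $\|\Gamma_t\|_F^2\le\bar K$. Define

$$v_t=\frac{M_0}{s^2}+\int_0^{t\wedge\sigma_0^2}\frac{\Gamma_q}{s^2-q}\,db_q,\qquad\mathcal E=\int_0^{s^2}\|v_t\|^2dt,\qquad\iota=\int_0^{s^2}\langle v_t,db_t\rangle+\frac{\mathcal E}2.$$

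Itô's formula for $(s^2-t)v_t$ gives $\int_0^{s^2}v_t\,dt=u(X)$. Itô's formula for $(s^2-t)\|v_t\|^2$ gives

$$\mathcal E=\frac{\|M_0\|^2}{s^2}+\int_0^{\sigma_0^2}\frac{\|\Gamma_t\|_F^2}{s^2-t}\,dt+2\int_0^{s^2}\langle v_t,\Gamma_t\,db_t\rangle\le\Psi_*+2\int_0^{s^2}\langle\Gamma_t^{\top}v_t,db_t\rangle.$$

Writing $\mathcal E/2=\mathcal E-\mathcal E/2$ in the definition of $\iota$, we obtain

$$\iota\le\Psi_*+Z-\frac{\mathcal E}2,\qquad Z=\int_0^{s^2}\big\langle(I+2\Gamma_t^\top)v_t,db_t\big\rangle.$$

The quadratic variation of $Z$ is at most $(1+2\sqrt{\bar K})^2\mathcal E\le C_*\mathcal E$. The stochastic exponential of $Z/C_*$ has mean at most one. Hence

$$\mathbb E\,e^{(\iota-\Psi_*)/C_*}\le1. \tag{7}$$

**Step 2: change of measure.** Put $Q_\omega=\mathcal N(\bar W_0,s^2I)$, and note that

$$\tilde W=W_T+\epsilon=\bar W_0+b_{s^2}+\int_0^{s^2}v_t\,dt.$$

For an integer $j\ge1$, switch off the drift when $\int_0^t\|v_q\|^2dq$ reaches $j$. The stopped drift satisfies Novikov's condition, and it agrees with $v$ on the event $\{\mathcal E<j\}$. Girsanov's theorem therefore gives, for every Borel set $A$,

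$$\mathbb E\big[e^{-\iota}\,\mathbf 1\{\tilde W\in A,\ \mathcal E<j\}\big]\le Q_\omega(A).$$

Let $j\to\infty$, and put $y=\Psi_*+C_*\log(4/\delta)$. By (7) and Markov's inequality, $\mathbb P(\iota>y)\le\delta/4$. Consequently

$$\mathbb P(\tilde W\in A\mid S_n,\omega)\le\frac\delta4+e^yQ_\omega(A). \tag{8}$$

**Step 3: the surrogate output.** Put

$$t_*=R\sqrt{\frac{2(y+\log(8/\delta))}n},\qquad A=\{w:|F_{S_n}(w)-F_\mu(w)|>t_*\}.$$

The measure $Q_\omega$ is independent of $S_n$. Assumption 4.1 and Fubini's theorem give $\mathbb E\,Q_\omega(A)\le2e^{-nt_*^2/(2R^2)}=e^{-y}\delta/4$. Averaging (8) yields $\mathbb P(\tilde W\in A)\le\delta/2$.

**Step 4: removing the noise.** The event $\{\|\epsilon\|\le\sigma\sqrt{2d}\}$ is independent of $(W_T,S_n)$, and it has probability at least $1/2$ by Markov's inequality. On this event, the values of $F_{S_n}-F_\mu$ at $W_T$ and at $\tilde W$ differ by at most $2\Lambda\sigma\sqrt{2d}=R/\sqrt n$. Therefore

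$$\tfrac12\,\mathbb P\Big(|F_{S_n}(W_T)-F_\mu(W_T)|>t_*+\frac R{\sqrt n}\Big)\le\mathbb P(\tilde W\in A)\le\frac\delta2.$$

Finally, $y+\log(8/\delta)\le\Psi_*+(3+8\bar K)\log(8/\delta)$. Substituting $s^2\ge\sigma_0^2$ and $s^2/\sigma^2=1+8dn\Lambda^2\sigma_0^2/R^2$ into $\Psi_*$ gives the theorem. ∎
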